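# The cost of making a density estimate log-concave

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much accuracy is lost when an arbitrary estimate, based on $n$ independent observations from a log-concave density, is replaced by a log-concave one. Accuracy is measured by the integrated squared error with a bounded weight, or by the squared sine of the Hellinger angle. The log-concave densities do not form a convex family, but the data can select a convex subfamily which almost contains the parent density. On the line, projection onto this subfamily raises the errors of all estimates by at most a common random amount with mean $O(1/n)$, and this order is optimal. In dimension $d$ we bound the cost in terms of the halfspace depth of the parent density; for the squared error, an upper bound on that density must be known. Up to logarithmic factors, the optimal cost is $n^{-\min\{1,8/(d+4)\}}$ for densities supported on a box with values in $[1/2,2]$, and $n^{-2/(d+1)}$ for all log-concave densities bounded by 2.

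## RÉSUMÉ

Nous évaluons la perte de précision subie lorsqu'un estimateur quelconque d'une densité log-concave est rendu log-concave. Sur la droite, pour l'erreur quadratique intégrée et pour une perte de type Hellinger, la projection sur une famille convexe choisie à partir de $n$ observations indépendantes coûte $O(1/n)$, et cet ordre est optimal. En dimension supérieure, nous obtenons l'ordre du coût, à des facteurs logarithmiques près, pour deux familles de densités bornées.

## 1 INTRODUCTION

Suppose that a density is known to be log-concave, and that we have a good estimate of it which is not log-concave, say a carefully tuned kernel estimate. We would like to give the estimate the right shape and keep its accuracy.

For a convex family of densities this is achieved by a projection, which reduces the weighted integrated squared error for every sample and every parent density. Gajek (1986) applied the method to the family of all densities. Rychlik (1999) applied it to monotone and symmetric unimodal densities, and pointed out that its justification breaks down for nonconvex families. There the triangle inequality guarantees only that passing to a nearest member multiplies the squared error by at most four. This preserves the rate of convergence, but not efficiency constants or sharp oracle inequalities.

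In this paper we extend the method of projections to the log-concave family, which is far from convex: its mixtures are dense among all densities. We correct an arbitrary estimate, at any sample size, without sample splitting or smoothness assumptions. The correction has an additive cost, whose optimal order we determine exactly on the line and up to logarithms in higher dimensions.

The closest earlier result we know is that of Birke (2009), who made a kernel estimate log-concave by a rearrangement and showed, under smoothness conditions, that its asymptotic behaviour is retained. Hall and Huang (2002) and Hall and Kang (2005) made kernel estimates unimodal by tilting and by data sharpening. Birgé (1997) proved that the mode in the Grenander estimate can be chosen from the data at a small cost in $L_1$-risk. His result is a precedent for selecting a convex subfamily from the data, in a problem where the subfamilies are evident.

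Corrections valid for general estimates are known for other losses. Chen et al. (2021) treated several constraints, including quasi-convexity, in the supremum norm. Reverse information projections onto log-convex families (Csiszár and Matúš 2003) reduce $\int g\log(g/f)$, a quantity which is infinite if the estimate $g$ puts mass outside the support of the parent density $f$. Matsuda and Wong (2026) projected onto univariate log-concave laws in the Wasserstein distance, which does not compare densities.

The cost of a correction should be compared with the error of estimation itself. The minimax squared Hellinger risk for log-concave densities has order $n^{-4/5}$ for $d=1$ and, up to a logarithm, $n^{-2/(d+1)}$ for $d\ge2$ (Kim and Samworth 2016; Kur, Dagan and Rakhlin 2019). We show that on the line the cost is only $1/n$. For $d\ge2$ it can be a fixed fraction of the risk, because of curved boundaries. For normal densities, and for densities bounded away from zero and infinity on a box supporting them, it is nearly parametric if $d\le4$. For $d>4$ it is at most about the square of the usual rate $n^{-4/(d+4)}$.

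Propositions 1 and 2 of Section 2 give the upper bounds and Proposition 3 the lower bounds. The proofs are in Section 3. Their main tool is Lemma 1, by which every log-concave minorant of $f$ generates a convex cone of log-concave functions that approximates $f$ to second order. In several dimensions our minorant is a confidence envelope of the type used by Hengartner and Stark (1995) and Walther et al. (2022). We analyse it with Macbeath regions (see Bárány and Larman 1988) and with the Jacobian of exponential tilting, a device taken from Klartag (2006). Section 4 discusses computation.

## 2 RESULTS

Let $\mathcal F_d$ be the family of log-concave densities on $\mathbb R^d$. We observe an independent sample $X=(X_1,\dots,X_n)$ from $f=e^\varphi\in\mathcal F_d$, and write $P$ for the law of $X_1$. Volume is denoted by $|\cdot|$ and the $L_2$-norm by $\|\cdot\|$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$.

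We consider the losses
$$\mathrm{WISE}(g,f)=\int(g-f)^2w,\qquad H(g,f)=1-\Big(\int\sqrt{gf}\Big)^2 .$$
In the first, $0<w\le1$, the function $1/w$ is locally integrable, and $g$ is any element of $L_2(w)$. In the second, $g$ is any density. If $h=\|\sqrt g-\sqrt f\|$, then $H=h^2(1-h^2/4)$, so that $H$ agrees with the squared Hellinger distance to first order.

A *correction* is a measurable rule $Q$ which assigns a density $Qg\in\mathcal F_d$ to each $g$ and may use $X$. Its *regret* for a loss $L$ is
$$R=R_Q(X,f)=\sup_g\{L(Qg,f)-L(g,f)\}.$$
Every estimate $\tilde f$, however it depends on the same observations, therefore satisfies
$$L(Q\tilde f,f)\le L(\tilde f,f)+R\qquad\text{for every sample.}\tag{1}$$

Let $S$ be a nonempty bounded open convex set and let $\psi:S\to\mathbb R$ be concave. Extending all functions by zero outside $S$, put
$$\mathcal K(\psi)=\{t\,e^{\psi}(1+\chi-\psi):\ t\ge0,\ \chi:S\to\mathbb R\text{ concave},\ \chi\ge\psi\},\tag{2}$$
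and let $\mathcal C(\psi)$ be the set of densities in $\mathcal K(\psi)$. These sets turn out to be convex and to consist of log-concave functions.

For WISE, let $Q_\psi g$ be the projection of $g$ onto the closure of $\mathcal C(\psi)$ in $L_2(w)$. For $H$, project $\sqrt g$ onto the closure of $\mathcal K(\psi/2)$ in $L_2$, square the result and normalize it. If that projection is zero, take $e^\psi/\int e^\psi$.

For $d=1$ we obtain $\psi$ from a histogram. Put
$$N=n+1,\qquad K=\lfloor(N/2)^{1/3}\rfloor,\qquad r_k=\lfloor (N/2)(k/K)^3\rfloor .$$
The order statistics of ranks $r_1,\dots,r_K,N-r_{K-1},\dots,N-r_1$ delimit $2(K-1)$ bins. The $k$th bin from either end is said to have *level* $k$. On a bin $I$ of level $k$, whose end ranks differ by $m$, set
$$y=\log\frac{m}{N|I|},\qquad \varepsilon=k^{-4/5}.$$
The values of these step functions at the ends of the bins are ignored. For $1\le j<K$, let $\psi_j$ be the smallest concave majorant of $y-4\varepsilon$ on $S_j=(X_{(r_j)},X_{(N-r_j)})$. We *accept* $j$ if
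$$\psi_j\le y-2\varepsilon\quad\text{on }S_j.\tag{3}$$
Take $(S,\psi)=(S_j,\psi_j)$ for the smallest accepted $j$. If there is none, take $S=(X_{(1)},X_{(n)})$ and $\psi=0$.

**PROPOSITION 1** *For all $n\ge4$ and all $f\in\mathcal F_1$, the corrections $Q_\psi$ satisfy*
$$\mathbb ER\le \frac Cn\quad\text{for }H,\qquad\qquad \mathbb ER\le\frac{C\|f\|_\infty}{n}\quad\text{for WISE},$$
*with an absolute constant $C$.*

The function $\psi$ depends neither on the estimate nor on the weight. By (1), whenever $n\,\mathbb EL(\tilde f,f)\to\infty$, the risk of the log-concave estimate $Q_\psi\tilde f$ is at most $1+o(1)$ times that of $\tilde f$.

In general dimension, let $D_f(x)$ be the halfspace depth, that is, the infimum of the probabilities of closed halfspaces containing $x$. Define
$$\gamma=\frac8{d+4},\qquad \omega_n(f)=\int f(x)\min\Big\{1,\Big(\frac{\log^2n}{nD_f(x)}\Big)^{\gamma}\Big\}\,dx .$$

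**PROPOSITION 2** *For all $d\ge1$ and $n\ge2$ there is a correction for $H$ such that $\mathbb ER\le C\omega_n(f)$ for every $f\in\mathcal F_d$. For each $B>0$ there is a correction for WISE such that $\mathbb ER\le CB\,\omega_n(f)$ for every $f\in\mathcal F_d$ bounded by $B$.*

*If, in some affine coordinates, $f_0/A\le f\le Af_0$ for a product $f_0$ of univariate densities, then*
$$\omega_n(f)\le C_{d,A}\,(\log n)^{d+2}\,n^{-\min\{1,\gamma\}}.\tag{4}$$

Let $\mathcal F_d^*$ consist of the members of $\mathcal F_d$ bounded by 2. Let $\mathcal B_d$ consist of those which take values in $[1/2,2]$ on some box and vanish elsewhere. The following lower bounds hold even if the correction is designed for one particular estimate.

**PROPOSITION 3** *Let $w=1$ and $n\ge n_0(d)$. In each case below there are a finite family $\mathcal G$ and an estimate $\tilde f$ such that every estimate $\hat f$ with values in $\mathcal F_d$ satisfies*
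$$\max_{f\in\mathcal G}\{\mathbb E_fL(\hat f,f)-\mathbb E_fL(\tilde f,f)\}\ge c\rho_n .$$

*(a) $L$ is WISE or $H$, $\mathcal G\subset\mathcal F_d^*$, and $\rho_n=n^{-2/(d+1)}$. Here also $L(\tilde f,f)\le C\rho_n$ for all $f\in\mathcal G$.*

*(b) $L$ is WISE or $H$, $\mathcal G\subset\mathcal B_d$, and $\rho_n=n^{-\min\{1,\gamma\}}$.*

*(c) $L$ is the $L_1$-distance, $\mathcal G\subset\mathcal B_d$, and $\rho_n=n^{-2/(d+4)}$. Here $\tilde f$ need not integrate to one.*

For $H$ and for the unweighted squared error, the optimal cost $\inf_Q\sup_f\mathbb E_fR$ thus obeys the following bounds.

| Parent densities | Lower bound | Upper bound |
|---|---|---|
| $\mathcal F_1^*$ | $c/n$ | $C/n$ |
| $\mathcal B_d$, $2\le d\le4$ | $c/n$ | $C(\log n)^{d+2}/n$ |
| $\mathcal B_d$, $d\ge5$ | $cn^{-8/(d+4)}$ | $C(\log n)^{d+2}n^{-8/(d+4)}$ |
| $\mathcal F_d^*$, $d\ge2$ | $cn^{-2/(d+1)}$ | $Cn^{-2/(d+1)}\log n$ |

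The last upper bound is the known bound on the squared Hellinger risk of the maximum likelihood estimate (Kim and Samworth 2016; Kur, Dagan and Rakhlin 2019). It is attained by ignoring $g$ and returning a member of $\mathcal F_d^*$ almost nearest to that estimate. In the worst case, therefore, no correction does essentially better than starting afresh. The same is true in $L_1$ in every dimension, since the order in (c) is the minimax $L_1$-rate up to logarithms (see Kur, Dagan and Rakhlin 2019).

## 3 PROOFS

Lemmas 1 and 2 reduce the upper bounds to the choice of $\psi$. Lemmas 3 and 4 supply the geometry for Proposition 2, and Lemma 5 is used for the lower bounds.

**LEMMA 1** *The set $\mathcal K(\psi)$ is a convex cone of bounded log-concave functions. If $\chi$ is as in (2), $v=\chi-\psi$ and $u=e^\psi(1+v)$, then*
$$0\le1-ue^{-\chi}\le\min\{1,v^2/2\}.\tag{5}$$

*Proof.* The function $u$ is affine in $\chi$, and the admissible $\chi$ form a convex set. Hence $\mathcal K(\psi)$ is a convex cone. For $v\ge0$,
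$$\log(1+v)=\min_{0<s\le1}\{sv+s-1-\log s\},$$
the minimum being attained at $s=1/(1+v)$. Therefore
$$\log u=\min_{0<s\le1}\{(1-s)\psi+s\chi+s-1-\log s\}$$
is a minimum of concave functions. The identity $1-(1+v)e^{-v}=\int_0^vse^{-s}ds$ gives (5). Finally, $u\le e^\chi$ is bounded, because $\chi$ has an affine majorant and $S$ is bounded. $\square$

Convergence in $L_2(w)$ implies convergence in $L_1(S)$, and log-concavity is preserved by almost everywhere limits. Thus $Q_\psi g\in\mathcal F_d$ for both losses.

**LEMMA 2** *Let $\chi$ be as in (2), with $e^\chi\le4\|f\|_\infty$, and put*
$$\eta=\|e^{\chi/2}1_S-\sqrt f\|+\Big(\int_Se^\chi\min\{1,(\chi-\psi)^4\}\Big)^{1/2}.$$
*The regret of $Q_\psi$ for $H$ is at most $\eta^2$. For WISE we have*
$$R\le\mathrm{WISE}(q,f)\qquad\text{for all }q\in\mathcal C(\psi),\tag{6}$$
*and $R\le100\|f\|_\infty\eta^2$ if $\eta\le1/2$.*

*Proof.* With $u,v$ as in Lemma 1, let $u'=e^{\psi/2}(1+v/2)\in\mathcal K(\psi/2)$. Then $\sqrt u\le u'\le e^{\chi/2}$. By (5), both $\sqrt u$ and $u'$ are within $\eta$ of $\sqrt f$ in $L_2$.

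Consider $H$, and put $a=\sqrt{Q_\psi g}$. Projection onto a cone gives $\sqrt g=\lambda a+b$, where $\lambda\ge0$, $\lambda^2+\|b\|^2=1$ and $\langle b,u'\rangle\le0$. Hence
$$0\le\langle\sqrt g,\sqrt f\rangle\le\lambda\langle a,\sqrt f\rangle+\|b\|\eta\le\big(\langle a,\sqrt f\rangle^2+\eta^2\big)^{1/2},$$
which proves the first claim.

For WISE, put $b=g-Q_\psi g$, so that $\langle b,Q_\psi g-q\rangle_w\ge0$. Then
$$\|g-f\|_w^2-\|Q_\psi g-f\|_w^2\ge\|b\|_w^2+2\langle b,q-f\rangle_w\ge-\|q-f\|_w^2,$$
which is (6). If $\eta\le1/2$, then $q=u/\int u$ satisfies $q\le16\|f\|_\infty$ and $\|\sqrt q-\sqrt f\|\le2\eta$. It remains to use $(q-f)^2\le25\|f\|_\infty(\sqrt q-\sqrt f)^2$. $\square$

**LEMMA 3** *Let $\xi$ be finite and concave on a nonempty open convex set $\Omega$, and equal to $-\infty$ elsewhere, with $\int e^\xi<\infty$. For each $x\in\Omega$ there are a vector $p(x)$ and an ellipsoid $E(x)$ centred at zero such that $\xi_x(z)=\xi(x+z)-\xi(x)+\langle p(x),z\rangle$ satisfies*
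$$\xi_x\le C_1\text{ on }\mathbb R^d,\qquad \xi_x\ge-C_1\text{ on }E(x),\qquad\int e^{\xi_x}\le C|E(x)|,\tag{7}$$
*where $C_1\ge1$ depends only on $d$. The map $p$ is smooth and injective, with Jacobian determinant $c|E(x)|^{-2}$.*

*Proof.* Consider the exponential family of densities proportional to $e^{\xi+\langle p,\cdot\rangle}$. Its natural parameter set is open, because integrable log-concave functions decay exponentially. The mean map is therefore a diffeomorphism of that set onto $\Omega$, and its derivative is the covariance matrix $\Sigma$ (Barndorff-Nielsen 1978, Chapters 8 and 9). Let $p(x)$ be the inverse map, and let $E(x)$ be the image under $\Sigma^{1/2}$ of the centred ball of radius $1/10$. This gives the Jacobian.

A log-concave density with mean zero and identity covariance is at most $C$ everywhere and at least $c$ on that ball (Lovász and Vempala 2007, Theorem 5.14). Applying this to the standardized tilted density gives (7). $\square$

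**LEMMA 4** *Let $M=-M$ be a nonempty bounded open convex set, and let $\xi$ be concave on $M$ with $|\xi|\le1$. Let $0<\epsilon\le1$ and $t>0$. Outside a set of volume at most $Ct^2\epsilon^{-d}|M|$, every $z\in M/2$ is the centre of a parallelepiped in $M$, of volume at least $t|M|$, on which $\xi$ is within $\epsilon$ of an affine function.*

*Proof.* The statement is invariant under linear maps. By John's theorem we may assume that $M$ lies between the centred open balls of radii 1 and $\sqrt d$. Apply Lemma 3 to $C_1\xi/\epsilon$ on $M$. By (7), $\xi$ is within $\epsilon$ of an affine function on $z+E(z)\subset M$. This ellipsoid contains a concentric parallelepiped of volume $c|E(z)|$. So the conclusion holds unless $|E(z)|\le Ct$, and at such points the Jacobian of $p$ is at least $ct^{-2}$.

For $z\in M/2$ with $p=p(z)\ne0$, the point $z+p/(4|p|)$ belongs to $M$. The first inequality in (7) gives $|p|/4\le C_1+2C_1/\epsilon$. Thus the injective map $p$ takes the exceptional set into a ball of volume $C\epsilon^{-d}$, and a change of variables completes the proof. $\square$

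**LEMMA 5** *Let $f$ be drawn uniformly from a finite subfamily of $\mathcal F_d$. For WISE with $w=1$ put $u=f$, and for $H$ put $u=\sqrt f$. Suppose that the possible values of $u$ have $L_2$-diameter $r\le1/4$. Let $m=\mathbb E(u\mid X)$, and let $\delta$ be the $L_2$-distance from $m$ to the log-concave functions. Put $\tilde f=m$ for WISE and $\tilde f=m^2/\|m\|^2$ for $H$. Then every estimate $\hat f\in\mathcal F_d$ satisfies*
$$\mathbb E\{L(\hat f,f)-L(\tilde f,f)\}\ge\tfrac14\mathbb E\delta^2-(2r)^6 .$$

*Proof.* We condition on $X$. For WISE, the conditional difference is $\|\hat f-m\|^2\ge\delta^2$.

For $H$, let $a=m/\|m\|$, so that $\|u-a\|\le2r\le1/2$. Write $\hat f^{1/2}=a\cos\theta+b\sin\theta$, where $b\perp a$ is a unit vector and $0\le\theta\le\pi/2$. Then $\delta\le\sin\theta$. The variables $\alpha=\langle a,u\rangle$ and $\beta=\langle b,u\rangle$ satisfy $0\le1-\alpha\le2r^2$, $|\beta|\le2r$ and $\mathbb E\beta=0$. The conditional difference equals
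$$\sin^2\theta\;\mathbb E(\alpha^2-\beta^2)-2\sin\theta\cos\theta\;\mathbb E\{(\alpha-1)\beta\}.$$
This is at least $\frac12\sin^2\theta-(2r)^3\sin\theta\ge\frac14\sin^2\theta-(2r)^6$. $\square$

*Proof of Proposition 1.* Let $F$ be the distribution function of $f$. A bin of level $k$ has $3k^2\le m\le Ck^2$. Call a left bin $I$ of level $k$ *regular* if
$$|NP(I)/m-1|\le\varepsilon/4,\qquad |NF(X_{(r_k)})/r_k-1|\le1/10,$$
and use the mirror definition for right bins. The variables $P(I)$ and $F(X_{(r_k)})$ have beta laws with parameters $(m,N-m)$ and $(r_k,N-r_k)$. By Chernoff's bounds, a bin of level $k$ is irregular with probability at most $C\exp(-ck^{2/5})$.

Fix a large absolute constant $j_0$. Let $J$ be the smallest integer $j\ge j_0$ such that all bins of level at least $j$ are regular. Then
$$\Pr(J>j)\le C\exp(-cj^{2/5}),\qquad \mathbb EJ^3\le C.\tag{8}$$

Assume first that $5J<K$, and put $G=\min\{F,1-F\}$. For $j_0$ large, regularity implies that $G$ lies between $7/8$ and $9/8$ times $(k/K)^3/2$ throughout each bin of level $k\ge J$. Bounding $\varphi$ by its tangents gives
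$$-f/(1-F)\le\varphi'\le f/F.\tag{9}$$
The oscillation of $\varphi$ on such a bin is therefore at most $\int_If/G\le C/k\le\varepsilon/6$. The logarithm of the average of $f$ on the bin is within $\varepsilon/3$ of $y$. With $\zeta=(2K^3G)^{-4/15}$, we conclude that
$$|\varphi-y|\le\varepsilon/2,\qquad|\zeta-\varepsilon|\le\varepsilon/6\qquad\text{on }S_J.$$

Since $F$ and $1-F$ are log-concave, so is $G$, and hence $\zeta$ is convex. Thus $\varphi-3\zeta$ is a concave function lying between $y-4\varepsilon$ and $y-2\varepsilon$ on $S_J$. It follows that $J$ is accepted, that $S\supset S_J$, and that $v=\varphi-\psi$ satisfies
$$\tfrac32\varepsilon\le v\le\tfrac92\varepsilon\qquad\text{on }S_J.\tag{10}$$

Outside $S_J$ the inequality $\psi\le\varphi$ may fail, so we modify $\varphi$ there. As $5^{4/5}>3$, (10) shows that $v$ is smaller on the bins of level $5J$ than on those of level $J$. The function $v$ is locally Lipschitz. Hence the left bins of levels $J,\dots,5J$ contain a point $a$ at which $\varphi$ and $\psi$ are differentiable and $v'(a)<0$. The corresponding right bins contain such a point $b$ with $v'(b)>0$. On $S$ define
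$$\chi=\begin{cases}\psi+v(a)&\text{to the left of }a,\\ \varphi&\text{on }[a,b],\\ \psi+v(b)&\text{to the right of }b.\end{cases}$$
This function is continuous and its slope drops at $a$ and at $b$. So it is concave, and $\chi\ge\psi$.

For $j_0$ large, (3) and (10) give $e^\chi\le2e^y$ outside $[a,b]$. The integral of $e^\chi$ over either outer piece is therefore at most $\min\{1,CJ^3/N\}$. Also $P([a,b]^c)\le CJ^3/N$. For $x<a$ we have $\chi'\ge\varphi'(a)$ on $(x,a)$, so that (9) and $F(a)\le9/16$ yield
$$e^{\chi(x)}=f(a)-\int_x^a\chi'e^\chi\le f(a)+\frac{f(a)}{1-F(a)}\le4\|f\|_\infty .$$
The same bound holds for $x>b$. Lemma 2 thus applies, and by (10)
$$\eta^2\le\frac{CJ^3}N+C\sum_{k\ge1}\frac{k^2}N\,k^{-16/5}\le\frac{C_0J^3}N .$$

Let $U$ be the event that $5J\ge K$ or $C_0J^3/N>1/4$. By Lemma 2 and (8), the complement of $U$ contributes the asserted amounts to $\mathbb ER$. On $U$ we have $J^3\ge cN$, so that $\Pr(U)\le C\exp(-cN^{2/15})$. This completes the proof for $H$, since $R\le1$.

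For WISE, apply (6) on $U$ with $q=e^\psi/\int e^\psi$. If some $j$ is accepted, then $e^{y-4}\le e^\psi\le e^y$ on $S$. Otherwise $q$ is uniform on the sample range. In both cases
$$R\le\|q\|_\infty+\|f\|_\infty\le CN\|f\|_\infty\max_I1/P(I),$$
where $I$ runs over the bins and the sample range. Each $P(I)$ has a beta law with first parameter at least 3 and parameter sum $N$, so $\mathbb EP(I)^{-2}\le N^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E(R1_U)\le CN^3\|f\|_\infty\Pr(U)^{1/2}\le C\|f\|_\infty/N.\qquad\square$$

*Proof of Proposition 2.* **Step 1: the envelope.** Let $P_n$ be the empirical measure, and let $P_h$ be the law with density $h$. Consider the condition
$$\sup_\Pi\big|\sqrt{P_h(\Pi)}-\sqrt{P_n(\Pi)}\big|<\kappa,\qquad \kappa^2=C\,\frac{\log n}n,\tag{11}$$
where $\Pi$ runs over the open parallelepipeds. These form a Vapnik–Chervonenkis class. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), $C$ can be chosen so that $h=f$ satisfies (11) with probability at least $1-1/n$.

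Fix a countable $L_1$-dense subset of $\mathcal F_d$, and let $\ell$ be the infimum of its members satisfying (11), or zero if there are none. Then $\ell$ is log-concave. If $\int\ell=0$, the correction returns a fixed log-concave density. Otherwise let $S$ be the intersection of the interior of $\{\ell>0\}$ with a centred open ball, of the least integer radius for which $S\neq\emptyset$ and $\int_{S^c}\ell\le1/n$. We use $Q_\psi$ with $\psi=\log\ell$.

Assume from now on that $f$ satisfies (11). The condition is open in $L_1$, so $f$ is a limit of the densities defining $\ell$. Hence $\ell\le f$ almost everywhere, and everywhere on $S$ by continuity. On the interior $\Omega$ of the support of $f$, put $v=\log(f/\ell)$ and $V=\min\{1,v^4\}$. Where $V<1$ we have $f\le e\ell$. Thus the choice $\chi=\varphi$ in Lemma 2 gives
$$\eta^2\le4\int fV+6/n.\tag{12}$$
If $\int\ell=0$, then $\int fV=1$, and the right-hand side still bounds the regret for $H$.

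**Step 2: a pointwise bound.** Let $\epsilon\le1/4$. Suppose that $\varphi$ is within $\epsilon$ of an affine function $\Lambda$ on a parallelepiped centred at $z$. Suppose also that each of the $2^d$ orthants of the parallelepiped has probability at least $16\kappa^2/\epsilon^2$. We claim that $v(z)\le4\epsilon$.

If $h$ satisfies (11), then $P_h\ge(1-\epsilon/2)^2P\ge e^{-2\epsilon}P$ on each orthant. So each orthant contains a point at which $\log h\ge\Lambda-3\epsilon$. No hyperplane through $z$ has all these points strictly on one side, so $z$ lies in their convex hull. By concavity, $\log h(z)\ge\Lambda(z)-3\epsilon\ge\varphi(z)-4\epsilon$, which proves the claim.

**Step 3: averaging.** Set $\varphi=-\infty$ outside $\Omega$. For $x\in\Omega$ put
$$M(x)=\{z:\ \min(\varphi(x+z),\varphi(x-z))>\varphi(x)-1\},\qquad \mu(x)=f(x)|M(x)|.$$
The set $M(x)$ is bounded, open, convex and symmetric. By concavity, $|\varphi-\varphi(x)|<1$ on $x+M(x)$. Apply Lemma 4 with $t=C\kappa^2/(\mu(x)\epsilon^2)$, and then Step 2. The proportion of $x+M(x)/2$ on which $v>4\epsilon$ is at most $C(\kappa^2/\mu(x))^2\epsilon^{-d-4}$. Hence the average $\bar V(x)$ of $V$ over $x+M(x)/2$ satisfies
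$$\bar V(x)\le C\int_0^1s^3\min\Big\{1,\frac{\kappa^4}{\mu(x)^2s^{d+4}}\Big\}ds\le C\min\Big\{1,\Big(\frac{\kappa^2}{\mu(x)}\Big)^{\gamma}\Big\}.\tag{13}$$

If $z\in x+M(x)/2$, then $\varphi>\varphi(z)-2$ on $z+M(x)/2$, and concavity gives $M(x)/4\subset M(z)$. Now fix $z$ and take $x\in z+M(z)/8$. The same inclusion with the roles exchanged gives $M(z)/4\subset M(x)$. Consequently $z\in x+M(x)/2$ and $|M(x)|\le4^d|M(z)|$. Also $f(x)\ge f(z)/e$. By Fubini's theorem,
$$\int f\bar V\ge\int_\Omega V(z)\int_{z+M(z)/8}\frac{f(x)}{|M(x)/2|}\,dx\,dz\ge c\int fV.\tag{14}$$

**Step 4: depth.** Suppose that $f(x)\ge n^{-2}\|f\|_\infty$. Apply Lemma 3 to $\xi=\varphi$, writing $p=p(x)$ and $E=E(x)$. Then
$$D_f(x)\le P\{z:\langle p,z-x\rangle\ge0\}\le f(x)\int e^{\xi_x}\le Cf(x)|E|.$$
For $z\in E$, (7) gives $\langle p,z\rangle\ge-C_1-2\log n$. By symmetry, $|\langle p,z\rangle|\le C\log n$ on $E$. By concavity, $\xi_x\ge-1/2$ on $E/(2C_1)$. Therefore $M(x)$ contains the part of $E/(2C_1)$ where $|\langle p,z\rangle|<1/2$, which has volume at least $c|E|/\log n$. Thus
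$$\mu(x)\ge cD_f(x)/\log n.\tag{15}$$

Log-concavity gives $\int\sqrt{f(x_0)f(x)}\,dx\le\int f((x_0+x)/2)\,dx=2^d$ for every $x_0$. So the set $\{f<n^{-2}\|f\|_\infty\}$ has probability at most $2^d/n$. Moreover $\omega_n(f)\ge c/n$, as is seen by integrating over a halfspace of probability $1/n$. Combining (12)–(15), we obtain $\eta^2\le C\omega_n(f)$. The failure of (11) adds at most $1/n$ to $\mathbb ER$, which proves the assertion for $H$.

For WISE, project onto the closure of $\mathcal C(\psi)\cap\{q\le16B\}$ instead. If this set is empty, or $\int\ell=0$, return a fixed log-concave density bounded by $B$. The density $q$ constructed in Lemma 2 obeys the extra constraint, so $R\le100B\eta^2$ when $\eta\le1/2$. In all cases the argument for (6) gives $R\le17B$. The assertion for WISE follows.

**Step 5: product densities.** Every closed halfspace containing $x$ contains an orthant with vertex $x$. Hence $D_f(x)\ge A^{-1}\prod_i\min\{F_i(x_i),1-F_i(x_i)\}$, where the $F_i$ are the marginal distribution functions of $f_0$. Under $f_0$ the factors are independent and uniform on $(0,1/2)$. It follows that $P(D_f\le t)\le C_{d,A}\,t\log^{d-1}(e/t)$ for $t\le1$. With $\tau=n^{-1}\log^2n<1$, we have
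$$\omega_n(f)=\tau^\gamma+\gamma\tau^\gamma\int_\tau^1t^{-\gamma-1}P(D_f\le t)\,dt,$$
and (4) follows. $\square$

*Proof of Proposition 3.* We use perturbations of the kind customary in minimax lower bounds (cf. Kim and Samworth 2016), with the uniform prior, and show that the Bayes estimate is far from log-concave.

A log-concave function $q$ satisfies $q(x-z)q(x+z)\le q(x)^2$. Suppose that $0\le m\le C$ and that, for some fixed $z$ and $0<\lambda\le1$,
$$m(x-z)m(x+z)-m(x)^2\ge\lambda\qquad\text{for all }x\in W.\tag{16}$$
Then $|q-m|\ge c\lambda$ at one of the points $x-z,x,x+z$. Hence, for $s=1,2$, the integral of $|q-m|^s$ over $(W-z)\cup W\cup(W+z)$ is at least $c\lambda^s|W|$.

(a) Take a ball of unit volume. Its caps of volume $1/n$ have height $t\asymp n^{-2/(d+1)}$. Choose $2k\asymp t^{-(d-1)/2}$ such caps which remain disjoint when their heights are doubled, with $k=1$ if $d=1$. Then $k/n\asymp t$. Arrange the caps in pairs and remove one cap from each pair. Let $\mathcal G$ consist of the uniform densities on the resulting $2^k$ convex bodies. All these bodies have volume $1-k/n\ge1/2$, and $r^2\le Ct$ in Lemma 5. In particular, $L(\tilde f,f)\le4r^2\le Ct$.

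With probability at least $(1-2/n)^n\ge c$, a given pair contains no observation. On each of its caps, the posterior mean $m$ is then half of its value on the common part of the bodies. Let $z$ have length $t/4$ and point outwards along the axis of such a cap. Let $W$ consist of the points of the cap which are within $t/4$ of its base and lie over the part of the base where the cap has thickness at least $t/2$. Then $|W|\ge c/n$, and (16) holds with $\lambda=1/4$. The sets involved are disjoint for different caps. Hence $\mathbb E\delta^2\ge ck/n\ge ct$, and Lemma 5 applies because $r^6=O(t^3)$.

(b) Multiply the two univariate densities from (a) by the uniform density on $[0,1]^{d-1}$. The products belong to $\mathcal B_d$, and the same argument gives the bound $c/n$. It remains to obtain $cn^{-\gamma}$.

Divide $[0,1]^d$ into cubic cells of side $h=1/\lceil An^{1/(d+4)}\rceil$ with centres $z_j$, where $A$ is a large constant. Put $\phi(x)=-|x|^2/(8d)$, and let $e_1$ be the first unit vector. For $i\in\{-1,0,1\}$, the function
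$$\Lambda_{j,i}(x)=\phi(x)+\frac{|x-z_j-ihe_1/8|^2-h^2/16}{8d}$$
is affine, and it is smaller than $\phi$ exactly on a ball inside cell $j$. For $\theta=(\theta_j)$ with entries in $\{-1,0,1\}$, define the density
$$f_\theta=Z_\theta^{-1}\exp\big(\min\{\phi,\min_j\Lambda_{j,\theta_j}\}\big)\qquad\text{on }[0,1]^d.$$
The exponent is concave with values in $[-1/4,0]$, so $f_\theta\in\mathcal B_d$.

Changing one $\theta_j$ translates a perturbation of size $O(h^2)$ within one cell. Since $e^\phi$ is Lipschitz, this changes $Z_\theta$ by $O(h^{d+3})$. The squared Hellinger distance between the two densities is $O(h^{d+4})$. Consequently all the $Z_\theta$ agree up to $O(h^3)$, and $r=O(h^2)$. For $A$ large, the three laws of $X$ given $\theta_j$ are as close in total variation as we wish. Hence, with probability at least $1/2$, each value of $\theta_j$ has posterior probability at least $0.3$. We then call cell $j$ *unresolved*.

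On the ball $T_j=\{|x-z_j|<h/8\}$, the exponent of $f_\theta$ equals $\Lambda_{j,\theta_j}$. Writing $s=\langle x-z_j,e_1\rangle/h$, we have
$$\Lambda_{j,i}=\Lambda_{j,0}+\frac{h^2}{512d}(i^2-16is).\tag{17}$$
In an unresolved cell, $m=\sum_im_i$ on $T_j$, where $m_i=a_i\exp(\sigma\Lambda_{j,i})$ and $c\le a_i\le C$. Here $\sigma=1$ for WISE and $\sigma=1/2$ for $H$. With $z=he_1/64$, the left-hand side of (16) is
$$2\sum_{i<i'}m_i(x)m_{i'}(x)\Big\{\cosh\frac{\sigma(i'-i)h^2}{2048d}-1\Big\}\ge ch^4$$
for $|x-z_j|<h/16$. Summing over the unresolved cells gives $\mathbb E\delta^2\ge ch^8$. As $r^6=O(h^{12})$ and $h^8\asymp n^{-\gamma}$, Lemma 5 proves (b).

(c) Use the same densities $f_\theta$, and let $\tilde f(x)$ be the smallest posterior median of $f(x)$. It minimizes $a\mapsto\mathbb E(|a-f(x)|\mid X)$, so the conditional excess loss of $\hat f$ is nonnegative at every $x$. Let $Z$ be any one of the $Z_\theta$. By (17), the median of the three functions $e^{\Lambda_{j,i}}/Z$ is
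$$m=Z^{-1}\exp\Big\{\Lambda_{j,0}+\frac{h^2}{512d}(1-16|s|)_+\Big\}.$$
For $x\in T_j$ in an unresolved cell, each of the events $f(x)\le m(x)+Ch^3$ and $f(x)\ge m(x)-Ch^3$ has posterior probability at least $0.6$. The conditional excess loss at $x$ is therefore at least $0.2(|\hat f(x)-m(x)|-Ch^3)$.

The function $\log m$ has a convex kink at $s=1/16$. Thus (16) holds with $z=he_1/64$ and $\lambda=ch^2$ on the set of points with $|s-1/16|<1/128$ lying within $h/16$ of the line $z_j+\mathbb Re_1$. This set has volume $ch^d$, and it lies in $T_j$ together with its translates by $\pm z$. Summing over the unresolved cells and taking expectations gives an excess risk of at least $ch^2-Ch^3\ge c'n^{-2/(d+4)}$. $\square$

## 4 ALGORITHMS AND REMARKS

On the line, the correction for WISE takes three steps.

1. Sort the sample and compute the step functions $y$ and $\varepsilon$.
2. For $j=1,2,\dots$, compute the smallest concave majorant of $y-4\varepsilon$ on $S_j$, and stop when (3) holds. Each majorant involves $O(n^{1/3})$ bins and can be found by pooling adjacent violators.
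3. Minimize
$$\int_S\{e^\psi(t-t\psi+\xi)-\tilde f\}^2w$$
over $t>0$ and concave $\xi\ge t\psi$, subject to $\int_Se^\psi(t-t\psi+\xi)=1$. The densities of any minimizing sequence converge to $Q_\psi\tilde f$.

The last step is a convex problem. It becomes a finite quadratic program when $\xi$ is restricted to be piecewise linear on a grid containing the ends of the bins. We have not optimized the numerical constants in the construction. For $d\ge2$ we make no claim that the envelope of Proposition 2 can be computed efficiently, and the exact logarithmic factors in the table of Section 2 remain undetermined.

Convex families cannot be avoided in this problem. For WISE and any correction $Q$, the regret $R_Q(X,f)$, viewed as a function of $f\in L_2(w)$, is a supremum of affine functions. Taking $g=f$ shows that it is at least the squared distance from $f$ to $\mathcal F_d$. Hence $\{f:R_Q(X,f)\le\rho\}$ is a convex set lying within $\sqrt\rho$ of $\mathcal F_d$, and it contains the parent density with probability at least $1-\mathbb ER/\rho$. Every correction with small regret therefore selects from the data a convex set of nearly log-concave functions.

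## REFERENCES

Bárány, I., and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 274–291.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley, Chichester.

Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.*, 25, 970–981.

Birke, M. (2009). Shape constrained kernel density estimation. *J. Statist. Plann. Inference*, 139, 2851–2862.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 323–375.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S., and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.*, 22.

Csiszár, I., and Matúš, F. (2003). Information projections revisited. *IEEE Trans. Inform. Theory*, 49, 1474–1490.

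Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.*, 14, 1612–1618.

Hall, P., and Huang, L.-S. (2002). Unimodal density estimation using kernel methods. *Statist. Sinica*, 12, 965–990.

Hall, P., and Kang, K.-H. (2005). Unimodal kernel density estimation by data sharpening. *Statist. Sinica*, 15, 73–98.

Hengartner, N. W., and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.*, 23, 525–550.

Kim, A. K. H., and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44, 2756–2779.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16, 1274–1290.

Kur, G., Dagan, Y., and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

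Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 307–358.

Matsuda, T., and Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.

Rychlik, T. (1999). Error reduction in density estimation under shape restrictions. *Canad. J. Statist.*, 27, 607–622.

Walther, G., Ali, A., Shen, X., and Boyd, S. (2022). Confidence bands for a log-concave density. arXiv:2011.03668.
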